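# How Many Monte Carlo Samples Does Approximate Bayes Selection of a Markov Random Field Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Seymour and Ji showed that a Markov chain Monte Carlo version of BIC for an $n\times n$ image agrees almost surely with the Bayes procedure, for some unspecified sequence $L_n$ of Monte Carlo sample sizes. We determine how small $L_n$ can be when the Gibbs sampler is run at the maximum pseudo-likelihood estimate of the largest model. We assume identifiability, Dobrushin's condition and a logarithmic burn-in. We also assume that the true model is not the largest and that pseudo-likelihood is not fully efficient. For independent runs at different $n$, an integral test separates the sufficient sample sizes from the insufficient ones. The threshold is

$$L_n=(\log n)^{\kappa}\exp\Big\{(\gamma+o(1))\sqrt{2(\kappa-1)\log\log n}\Big\},$$

where $1/\kappa$ is the efficiency of pseudo-likelihood in its worst direction and $\gamma$ measures the bias caused by periodizing the image. Below the threshold, the criterion of the largest model is infinite infinitely often.

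KEY WORDS AND PHRASES: BIC, Markov random fields, Monte Carlo likelihood, pseudo-likelihood, Gibbs sampler, integral test.

AMS CLASSIFICATION: primary – 62M40, 65C40; secondary – 62F15, 60F15.

## 1 Introduction

The likelihood of a Markov random field contains an intractable partition function. Besag (1975) avoided it by using pseudo-likelihood. Geyer and Thompson (1992) estimated it by simulating at a reference parameter $\psi$. Seymour and Ji (1996) inserted this estimate into the criterion of Schwarz (1978). Their Theorem 2 says that some sequence $L_n$ of Monte Carlo sample sizes makes the result an approximate Bayes procedure almost surely. It gives no rate. In their experiments a poor $\psi$ was expensive, and they settled on the maximum pseudo-likelihood estimate (MPLE).

We ask how far $L_n$ can be reduced with that choice. Under the assumptions in the abstract, any $L_n\to\infty$ gives the Bayes choice with probability tending to one. Almost sure agreement requires a power of $\log n$, and the exponent is the reciprocal of the efficiency of pseudo-likelihood. Thus the statistical inefficiency of the MPLE reappears as a computational cost. For an Ising model with independent rows and coupling $\beta$, tested against vertical interaction, the exponent is $\cosh 2\beta$.

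The closest earlier work known to us is Cappé, Douc, Moulines and Robert (2002). For latent variable models with independent observations, they showed that a fixed reference needs exponentially many simulations and that a consistent reference needs far fewer. Limit distributions as both sample sizes grow appear in Sung and Geyer (2007) and Miasojedow, Niemiro, Palczewski and Rejchel (2016). Chatterjee and Diaconis (2018) related the cost of importance sampling to relative entropy. It is well known that the Monte Carlo likelihood is unbounded when the observed statistic lies outside the convex hull of the simulated ones (Hummel, Hunter and Handcock, 2012). For independent draws, Hayakawa, Lyons and Oberhauser (2023) bounded the probability of such an event by half-space depth. The efficiency of the MPLE was studied by Guyon and Künsch (1992) and Janžura (1997). We know of no earlier almost sure threshold for Monte Carlo BIC, nor of its connection with this efficiency.

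Section 2 states the problem and the theorems. Section 3 gives the lemmas on the estimators involved, and Section 4 computes the threshold in examples. Section 5 contains the proofs.

## 2 Set-up and Main Results

### 2.1 Markov Random Fields and the Monte Carlo Criterion

Let $S$ be finite and $\Omega=S^{\mathbb Z^2}$. Let $N$ be a finite symmetric neighborhood of the origin $o$, of range $R$ in the sup norm, and let $N^+$ contain one member of each pair $\pm j\in N$. We use the pair-potentials $\{hU_1,\beta_jU_2\}$ of Seymour and Ji. The coefficients depend linearly on $\varphi\in\mathbb R^K$, so we may write

$$hU_1(a)=\varphi^TY_o(a),\qquad \beta_jU_2(a,a')=\varphi^TY_j(a,a').$$

Throughout, $n$ is odd and $\Lambda_n$ is the centered $n\times n$ square. Put

$$T(x)=\sum_{i\in\Lambda_n}Y_o(x_i)+\sum_{j\in N^+}\ \sum_{i:\{i,i+j\}\cap\Lambda_n\ne\emptyset}Y_j(x_i,x_{i+j}).$$

Let $P^\eta_{\varphi,A}$ be the Gibbs distribution in a finite set $A$, regarded as a law on the configurations that equal $\eta$ off $A$. We omit $A$ when $A=\Lambda_n$. In that case the weights are proportional to $\exp(\varphi^TT)$.

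The image is the restriction to $\Lambda_n$ of a realization $x$ of a Gibbs field $X$ with law $P_\theta$. Its periodic extension is $\tilde x$, and the likelihood is $\mathcal L(\varphi)=P_\varphi^{\tilde x}(\{\tilde x\})$.

Finitely many models $\Theta_m$ partition $\mathbb R^K$. Each closure $\bar\Theta_m$ is a subspace of dimension $k_m$, and the largest model $M$ has $\bar\Theta_M=\mathbb R^K$. The true model is $\omega$. As in Seymour and Ji, any other model whose closure contains $\theta$ has dimension greater than $k_\omega$. Each model has positive prior weight and a positive continuous prior density on its closure. The Bayes procedure chooses the model of greatest posterior probability.

Given the image and a reference $\psi=\psi_n$ common to all models, run the systematic-scan Gibbs sampler for $P_\psi^{\tilde x}$. After a burn-in, record the states $X^{(1)},\dots,X^{(L)}$ at the ends of $L=L_n$ successive sweeps. Procedure $(*2)$ of Seymour and Ji maximizes

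$$Q_m=\sup_{\varphi\in\bar\Theta_m}\Big[\varphi^TT(\tilde x)-\log\frac1L\sum_{l=1}^Le^{(\varphi-\psi)^TT(X^{(l)})}\Big]-k_m\log n.\tag{2.1}$$

We say that $(*2)$ *succeeds* if $Q_\omega>Q_m$ for all $m\ne\omega$. By Lemma 3 below, for large $n$ this means that the Bayes choice is the unique maximizer. Let $q_n$ be the conditional probability of failure given $X$. We call the runs *independent* if those for different $n$ are conditionally independent given $X$.

### 2.2 Main Results

Two assumptions are in force throughout.

**(A1) Identifiability.** The local characteristic $p_o(\cdot\,;\varphi)$ differs from $p_o(\cdot\,;\theta)$ whenever $\varphi\ne\theta$.

**(D) Dobrushin's condition.** Let $\alpha_j(\varphi)$ be the largest total variation change in the conditional law of $X_o$ caused by changing site $j$. Then $\sum_j\alpha_j(\theta)<1$.

Condition (D) follows from (A2) of Seymour and Ji (Simon, 1979). It makes $P_\theta$ unique and translation invariant. Their (A3) is not needed. Fix $\alpha\in(0,1)$ and a bounded neighborhood $O$ of $\theta$ with $\sum_j\sup_O\alpha_j\le\alpha$. **The burn-in is at least $5\log n/\log(1/\alpha)$ sweeps**, from any initial state.

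For a vector-valued function $f$ of finitely many sites (a *local* function), let $f_i$ be its translate by $i$, and put

$$S_n(f)=\sum_{i\in\Lambda_n}(f_i-E_\theta f),\qquad \Sigma(f)=\sum_{i\in\mathbb Z^2}\operatorname{Cov}_\theta(f,f_i).$$

Let $y=Y_o(x_o)+\sum_{j\in N^+}Y_j(x_o,x_j)$ and $s=\nabla\log p_o(x;\theta)$. Define

$$I=\Sigma(y),\qquad H=E_\theta ss^T,\qquad G=\Sigma(s),\qquad V=H^{-1}GH^{-1}.$$

Here $I$ is the Fisher information per site and $V$ is the asymptotic covariance of the MPLE. We write $\mathrm{Id}$ for the identity matrix.

Call a reference *linear* if, for some local $f$,

$$\psi_n=\theta+n^{-2}S_n(f)+O(n^{-5/4})\quad\text{a.s.}\tag{2.2}$$

The MPLE is linear by Lemma 2, and so is the constant $\theta$. For a linear reference, set

$$\Gamma=I^{-1/2}\,\Sigma(If-y)\,I^{-1/2},\qquad b=2\sum_{j\in N^+}(|j_1|+|j_2|)\big\{E_\theta Y_j(X_o,X_j)-E_\theta Y_j(X_o,X_o')\big\},$$

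where $X_o'$ is an independent copy of $X_o$. The vector $b$ comes from the seams of the periodic extension. It is an edge effect of the kind studied by Guyon (1982).

Let $\zeta\sim\mathcal N(I^{-1/2}b,\Gamma)$ and $\Psi(\rho)=P(|\zeta|\ge\rho)$. Let $\bar\Phi$ be the standard normal tail function. For a nondecreasing sequence $a_n\ge3$, define

$$\rho_n=\bar\Phi^{-1}(1/a_n),\qquad \mathcal S(a)=\sum_n\frac{\rho_n^2\,\Psi(\rho_n)}{n}.\tag{2.3}$$

**Theorem 1** *Assume (A1), (D), the burn-in above, and $\omega\ne M$. Let the reference be linear with $\Gamma\neq0$, and let $a_n\ge 3$ be nondecreasing.*

*(a) If $\mathcal S(a)<\infty$ and $\liminf L_n/(a_n\log n)>0$, then almost surely $(*2)$ succeeds for all large $n$. If $\mathcal S(a)=\infty$, $L_n=O(a_n\log n)$ and the runs are independent, then almost surely $Q_M=\infty$, and hence $(*2)$ fails, for infinitely many $n$.*

*(b) If $\mathcal S(a)<\infty$ and $\liminf L_n/a_n>0$, then $q_n\to0$ a.s. If $\mathcal S(a)=\infty$ and $L_n=O(a_n)$, then $\limsup q_n=1$ a.s.*

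*(c) The unconditional probability of failure tends to zero if and only if $L_n\to\infty$.*

Let $\kappa-1$ be the largest eigenvalue of $\Gamma$. Let $\gamma$ be the length of the projection of $I^{-1/2}b$ on the corresponding eigenspace. For real $\varepsilon$, put

$$L_n^*(\varepsilon)=(\log n)^\kappa\exp\Big\{(\gamma+\varepsilon)\sqrt{2(\kappa-1)\log\log n}\Big\}.$$

**Theorem 2** *Under the assumptions of Theorem 1, let $\varepsilon>0$. If eventually $L_n\ge L_n^*(\varepsilon)$, then almost surely $(*2)$ succeeds for all large $n$. If eventually $L_n\le L_n^*(-\varepsilon)$ and the runs are independent, then almost surely it fails infinitely often. When the reference is the MPLE of the largest model,*

$$\frac1\kappa=\min_{u\ne0}\frac{u^TI^{-1}u}{u^TVu}.\tag{2.4}$$

Both theorems also hold for independent exact draws from $P^{\tilde x}_\psi$, so perfect sampling would not lower the threshold. The lower bounds concern the criterion (2.1). They do not cover procedures that update $\psi$ or restrict the maximization.

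## 3 Parameter Estimation

### 3.1 The Likelihood and the MPLE

We need Gaussian approximations for both the simulated and the observed statistics.

**Lemma 1** *(a) Uniformly in $\eta$ and $|\varphi-\theta|\le n^{-1/2}$,*

$$n^{-2}\operatorname{Cov}^\eta_\varphi(T)=I+O(n^{-1/3}).$$

*For large $n$, under $P_\varphi^\eta$, the vector $(T-E^\eta_\varphi T)/n$ can be coupled to within $5n^{-1/10}$ of an $\mathcal N(0,I)$ vector, except with probability at most $2n^{-1/6}$.*

*(b) For every local $f$ with values in $\mathbb R^K$ there is, on an enlarged probability space, a standard Brownian motion $W$ such that*

$$S_n(f)=\Sigma(f)^{1/2}W(n^2)+O(n^{0.98})\quad\text{a.s.}$$

By the MPLE we mean the maximizer over $\mathbb R^K$ of $\sum_{i\in\Lambda_{n-2R}}\log p_i(x;\varphi)$. This uses only sites whose neighbors are observed. If there is no unique maximizer, its value is arbitrary.

**Lemma 2** *The matrices $H$ and $I$ are positive definite. The MPLE is linear with $f=H^{-1}s$, and for it $\Gamma=I^{1/2}VI^{1/2}-\mathrm{Id}$.*

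The last formula is the covariance identity of Hausman (1978) in this setting. The standardized displacement between the simulated and observed statistics is

$$\zeta_n=n^{-1}I^{-1/2}\{E_\psi^{\tilde x}T-T(\tilde x)\}.$$

**Lemma 3** *Almost surely, the Bayes procedure chooses $\omega$ for all large $n$. For a linear reference there is a standard Brownian motion $W$, on an enlarged space, such that*

$$\zeta_n=I^{-1/2}b+\Gamma^{1/2}W(n^2)/n+O(n^{-0.02})\quad\text{a.s.}\tag{3.1}$$

### 3.2 The MCMLE

The Monte Carlo likelihood has a maximizer (an MCMLE) when the simulated statistics surround the observed one. If $|\zeta_n|$ is large, this requires visits to rare sets.

**Lemma 4** *Run the sampler for $P^\eta_\varphi$, with $\varphi\in O$. The law of the recorded sequence is within $n^{-3}$ in total variation of that of the stationary chain. For the stationary chain, let $\nu$ count the visits in $L$ steps to a set of probability $p$. There are positive constants $c,C,p_0$, not depending on $n,L,\eta,\varphi$ or the set, such that*

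$$P(\nu\le cLp)\le e^{-cLp},\qquad\text{and}\qquad P(\nu=0)\ge e^{-CLp}\ \text{ if }p\le p_0.$$

Put $r_n=|\zeta_n|$ and $\pi_n=\bar\Phi(r_n)$.

**Lemma 5** *Let the reference be linear. There are $c,C>0$ such that, almost surely, for all large $n$ and every $L\ge1$,*

$$q_n\le 2Ke^{-cL\pi_n}+n^{-2},\tag{3.2}$$

$$P(Q_M=\infty\mid X)\ge e^{-CL\pi_n}-n^{-3}\quad\text{if }\pi_n\le p_0/2.\tag{3.3}$$

It remains to find how small $\pi_n$ becomes along a single realization. The answer is a test of Kolmogorov–Erdős type (Erdős, 1942).

**Lemma 6** *Let the reference be linear with $\Gamma\neq0$, and let $a_n\ge3$ be nondecreasing. Almost surely, $a_n\pi_n\to\infty$ if $\mathcal S(a)<\infty$, and $\liminf a_n\pi_n=0$ if $\mathcal S(a)=\infty$. Also, almost surely, $\pi_{n'}/\pi_n\to1$ uniformly for $n-\sqrt n\le n'\le n$.*

## 4 Examples for the Monte Carlo BIC

In the first two examples $S=\{-1,1\}$, $U_1(a)=a$, $U_2(a,a')=aa'$, and the reference is the MPLE. The horizontal and vertical nearest-neighbor couplings are $\beta_1$ and $\beta_2$.

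**Example 4.1** Compare the isotropic model $m_1$ of Seymour and Ji with their anisotropic model $m_2$. Take $\theta=(\beta,\beta)$ with $0<|\beta|<1/4$, so that their (A2) holds. We check that $\Gamma\ne0$, so that the theorems apply.

Suppose that a scalar local function $\xi$ has $\Sigma(\xi)=0$. Let $\xi^*$ be the sum of its translates that depend on $x_o$, and let $g=\xi^*-E_\theta(\xi^*\mid X_j,\ j\ne o)$. Then $E_\theta g^2=\sum_i\operatorname{Cov}_\theta(g,\xi_i)$, which vanishes by the Cauchy–Schwarz inequality for $\Sigma$. So $\xi^*$ does not depend on $x_o$.

If $\Gamma=0$, this applies to the sum $\xi$ of the coordinates of $s-HI^{-1}y$. Now $s_1+s_2=x_o\sigma-\sigma\tanh\beta\sigma$, where $\sigma$ is the sum of the four neighbors. Each product of two neighbors has coefficient $\frac12\tanh4\beta$ in the multilinear expansion of $\sigma\tanh\beta\sigma$. Hence $x_ox_{(1,1)}$ has coefficient $-\tanh4\beta\neq0$ in $\xi^*$, a contradiction.

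**Example 4.2** Let the true model have only the parameter $\beta_1=\beta\ne0$. The rows are independent Markov chains. Put $t=\tanh\beta$, $\tau=\tanh2\beta$ and $v=1/\cosh2\beta$. The Dobrushin sum is $|\tau|$, so (D) holds for every $\beta$.

Let $x_\pm$ be the horizontal neighbors of $o$, and put $\epsilon=x_o-\frac\tau2(x_-+x_+)$. The scores for $h$, $\beta_1$ and $\beta_2$ are $\epsilon$ times $1$, the horizontal neighbor sum, and the vertical neighbor sum. We have $E(\epsilon X_i)=v\,1\{i=o\}$, and the correlation at distance $k$ within a row is $t^{k}$. The centered bond variables $\xi_\pm=x_ox_\pm-t$ are independent along a row, and the score for $\beta_1$ equals $v(\xi_-+\xi_+)-\tau\xi_-\xi_+$.

Flipping all spins, or those in alternate rows, shows that $I$, $H$ and $G$ are diagonal. The facts above give their entries.

| direction | $I$ | $H$ | $G$ | $IV$ | $b$ |
|---|---|---|---|---|---|
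| $\beta_1$ | $1-t^2$ | $2v(1-t^2)$ | $4v^2$ | $\cosh^2\beta$ | $2t$ |
| $\beta_2$ | $1/v$ | $2v$ | $4v^2$ | $\cosh2\beta$ | $0$ |
| $h$ | $e^{2\beta}$ | $v$ | $v(1-\tau)$ | $1$ | $0$ |

If the largest model has parameters $(\beta_1,\beta_2)$, then $\kappa=\cosh2\beta$ and $\gamma=0$. So no single power of $\log n$ suffices throughout Dobrushin's region. If it has parameters $(\beta_1,h)$, then $\kappa=\cosh^2\beta$ and $\gamma=2|\sinh\beta|$, and the seams affect the threshold.

The reference $\psi=\theta$ always has $\Gamma=\mathrm{Id}$ and $\kappa=2$. Therefore the MPLE has a smaller exponent than the true parameter itself exactly when its efficiency (2.4) exceeds $1/2$.

**Example 4.3** The reference must be common to the models. Take a positive $U_2$, such as $1/\{1+(a-a')^2\}$, with one small nearest-neighbor coupling $\beta<0$. Compare $\{0\}$ with $\mathbb R\setminus\{0\}$, using each model's own MPLE in (2.1). The first criterion is $0$. If $L_n\to\infty$, then (5.6) below shows that the second is $n^2\beta E_\theta y+o(n^2)$ in probability. This is negative, so white noise is chosen with probability tending to one.

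## 5 Proofs

Constants $c,C>0$ may change from line to line. Put $w=\lceil\log^2n\rceil$, and let $\delta_i(g)$ be the oscillation of $g$ at site $i$. We use three standard consequences of (D), uniform over $\varphi,\varphi'\in O$, finite sets $A$ and boundary conditions. With $\Delta=\{k\notin A:\eta_k\ne\eta_k'\}$,

$$|E^\eta_{\varphi,A}g-E^{\eta'}_{\varphi',A}g|\le C\sum_i\delta_i(g)\big\{|\varphi-\varphi'|+e^{-c\operatorname{dist}(i,\Delta)}\big\}.\tag{5.1}$$

Under $P^\eta_{\varphi,A}$ or $P_\theta$,

$$|\operatorname{Cov}(g,g')|\le C\sum_{i,k}\delta_i(g)\delta_k(g')e^{-c|i-k|},\tag{5.2}$$

$$Ee^{g-Eg}\le\exp\Big\{C\sum_i\delta_i(g)^2\Big\}.\tag{5.3}$$

See Georgii (1988, Theorem 8.20 and Proposition 8.34) and Külske (2003). By (5.3) and the Borel–Cantelli lemma, functions of $m_n$ sites with bounded oscillations deviate from their means by $O(\sqrt{m_n}\log n)$ a.s.

We also use Yurinskii's coupling (Pollard, 2002, Chapter 10). A sum of independent centered $K$-vectors $\xi_k$ can be coupled to within $3\delta$ of a centered Gaussian vector with the same covariance, except with probability at most $C_KB(1+|\log B|)$, where $B=\delta^{-3}\sum_kE|\xi_k|^3$.

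**Proof of Lemma 1.** We use blocking, as in Berkes and Philipp (1979). Let $A$ be $\Lambda_n$, or $\Lambda_n$ with a smaller centered square removed. Put $\ell=\lfloor\sqrt n\rfloor$. From a grid of $\ell\times\ell$ blocks separated by corridors of width $w$, keep those at distance at least $w$ from $A^c$. There are $O(n)$ of them, and their union $A^\circ$ satisfies $|A\setminus A^\circ|=O(n^{3/2}w)$.

Work under $P^\eta_{\varphi,A}$ with $|\varphi-\theta|\le n^{-1/2}$, and consider the centered sums of $f_i$ over the blocks. Apply (5.1) in the $w/2$-neighborhood of each block in turn. This shows that their joint law is within $Cn^2e^{-cw}$ in total variation of the product of its marginals. By (5.3), each has third absolute moment $O(\ell^3)$.

For sites $i,k$ at distance at least $w$ from $A^c$, (5.1) gives

$$\operatorname{Cov}^\eta_{\varphi,A}(f_i,f_k)=\operatorname{Cov}_\theta(f_i,f_k)+O(n^{-1/2}).$$

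Use this for $|i-k|\le w$, and (5.2) otherwise. Each block sum then has covariance $\ell^2\Sigma(f)+O(\ell w^2)$, and these covariances add up to $|A|\Sigma(f)+O(n^{3/2}w^2)$. The same calculation gives $\operatorname{Cov}^\eta_\varphi(T)=n^2I+O(n^{3/2}w^2)$, because the terms near the boundary contribute $O(nw)$ by (5.2).

Apply Yurinskii's coupling with $\delta=n^{0.9}$, so that $B=O(n^{-0.2})$. Correct the Gaussian covariance using $\|A_1^{1/2}-A_2^{1/2}\|\le\|A_1-A_2\|^{1/2}$ for nonnegative definite matrices. For large $n$ we obtain a vector $\mathsf G\sim\mathcal N(0,|A|\Sigma(f))$ with

$$P\Big(\Big|\sum_{i\in A^\circ}(f_i-E^\eta_{\varphi,A}f_i)-\mathsf G\Big|>4n^{0.9}\Big)\le n^{-1/6}.\tag{5.4}$$

For (a), take $A=\Lambda_n$ and $f=y$. The remainder $T-\sum_{A^\circ}y_i$ involves $O(n^{3/2}w)$ sites. By (5.3), it is within $n^{0.9}$ of its mean except with probability at most $n^{-1/6}$.

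For (b), take $\varphi=\theta$, $n_k=2k^{20}+1$ and $A_k=\Lambda_{n_k}\setminus\Lambda_{n_{k-1}}$. By (5.1), replacing the centering in (5.4) by $E_\theta f$ changes the sum by $o(1)$, uniformly in $\eta$. Averaging over $\eta$ shows that the coupling is available conditionally on $X_{\Lambda_{n_{k-1}}}$. For large $k$, the sum over $A_k^\circ$ depends only on $X_{A_k}$. So we can construct $\mathsf G_k$ from $X_{\Lambda_{n_k}}$ and fresh randomness, with the same Gaussian law conditionally on the whole past. The $\mathsf G_k$ are therefore independent. With further independent randomness, they can be realized as the increments of $\Sigma(f)^{1/2}W$ between the times $n_k^2$.

Since $\sum_k n_k^{-1/6}<\infty$, and the sums over $A_k\setminus A_k^\circ$ are $O(n_k^{0.9})$ a.s., the error at $n_k$ is $O(kn_k^{0.9})=O(n_k^{0.95})$. For $n_k\le n<n_{k+1}$ we have $n^2-n_k^2=O(n^{1.95})$. Hence both $S_n(f)-S_{n_k}(f)$ and $W(n^2)-W(n_k^2)$ are $O(n^{0.975}\log n)$ a.s. $\square$

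**Proof of Lemma 2.** Let $y^*$ be the sum of the terms of $T$ that involve site $o$. Then $s=y^*-E_\theta(y^*\mid X_j,\ j\ne o)$. If $u^THu=0$, then $u^Ty^*$ does not depend on $x_o$, because all finite patterns have positive probability. So $p_o(\cdot\,;\theta+u)=p_o(\cdot\,;\theta)$, and $u=0$ by (A1).

Terms not involving $o$ are uncorrelated with $s$, so

$$\sum_i\operatorname{Cov}_\theta(s,y_i)=E_\theta s\,y^{*T}=H.$$

The Cauchy–Schwarz inequality gives $(u^THu)^2\le(u^TGu)(u^TIu)$, so $I$ is positive definite. The same identity gives $\Sigma(IH^{-1}s-y)=IVI-I$, which is the formula for $\Gamma$.

The log pseudo-likelihood is concave. By (5.3), almost surely its gradient at $\theta$ is $S_{n-2R}(s)=O(n\log n)$ and its Hessian there is $-n^2H+O(n\log n)$. Its third derivatives are $O(n^2)$. For large $n$ it therefore has a unique maximizer $\psi$, within $n^{-1}\log^2n$ of $\theta$. Taylor expansion gives

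$$n^2H(\psi-\theta)=S_{n-2R}(s)+O(\log^4n)=S_n(s)+O(n^{1/2}\log n).$$

This implies (2.2). $\square$

**Proof of Lemma 3.** We first show that

$$E_\theta^{\tilde x}T-T(\tilde x)+S_n(y)=nb+O(n^{1/2}\log n)\quad\text{a.s.}\tag{5.5}$$

The interior terms cancel, so the left side depends on $O(n)$ sites of $x$. Its oscillations are bounded, by (5.1). It thus suffices to compute its mean.

Write $J(\eta)=E_\theta^\eta T$. Since $E_\theta J(X)=E_\theta T(X)$, that mean is

$$E_\theta\{J(\tilde X)-J(X)\}+E_\theta\{T(X)-T(\tilde X)\}.$$

Consider a term of $T$ located at $i$. By (5.1), its contribution to $J(\eta)$ is within $Ce^{-cw}$ of a function of the sites outside $\Lambda_n$ within distance $w$ of $i$. Unless $i$ is within $2w$ of a corner, these sites lie in a single tile. On that tile $\tilde X$ is a translate of $X$ and has the same law as $X$. So the first expectation is $O(w^2)$.

Only pairs that cross the boundary contribute to the second expectation. There are $2n(|j_1|+|j_2|)+O(1)$ such pairs with displacement $j$. In $\tilde X$, their two values are taken from sites at distance at least $n-R$. By (5.2), the second expectation is $nb+O(1)$. This proves (5.5).

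Put $u=n(\varphi-\theta)$. For $|u|\le\sqrt n$, Lemma 1(a) gives

$$\log\mathcal L(\varphi)-\log\mathcal L(\theta)=u^TD_n-\tfrac12u^T(I+o(1))u,$$

where $D_n=\{T(\tilde x)-E_\theta^{\tilde x}T\}/n$. By (5.5), Lemma 1(b) and the law of the iterated logarithm, $D_n=O(\sqrt{\log\log n})$. The difference is thus at most $-cn$ on $|u|=\sqrt n$, and by concavity also beyond that sphere.

It follows that the log integrated likelihood of model $m$ is $\log\mathcal L(\theta)-k_m\log n+O(\log\log n)$ if $\theta\in\bar\Theta_m$, and at most $\log\mathcal L(\theta)-cn$ otherwise. So the Bayes procedure eventually chooses $\omega$.

Finally, Lemma 1(a) and (2.2) give $E_\psi^{\tilde x}T-E_\theta^{\tilde x}T=IS_n(f)+O(n^{3/4})$. With (5.5), this yields

$$nI^{1/2}\zeta_n=nb+S_n(If-y)+O(n^{3/4}).$$

Apply Lemma 1(b) to $I^{-1/2}(If-y)$ to obtain (3.1). $\square$

**Proof of Lemma 4.** Couple two samplers optimally at each update. A sweep multiplies the largest single-site disagreement probability by at most $\alpha$. After the burn-in, they disagree somewhere with probability at most $n^2n^{-5}$. This proves the first assertion.

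*Step 1: a sweep is a strict contraction.* Work in $L^2(P^\eta_\varphi)$, and let $\mathsf E_k$ be conditional expectation given all sites except $k$. We have

$$\sum_i\delta_i(\mathsf E_kg)\le\sum_i\delta_i(g)-(1-\alpha)\delta_k(g).$$

So every nonconstant eigenfunction of the self-adjoint operator $n^{-2}\sum_k\mathsf E_k$ has eigenvalue at most $1-(1-\alpha)n^{-2}$. Equivalently,

$$(1-\alpha)\operatorname{Var}g\le\sum_k\|g-\mathsf E_kg\|^2.$$

We pass to sweeps by the argument of Anshu, Arad and Vidick (2016). Number the sites so that the sweep operator is $\mathsf P=\mathsf E_{n^2}\cdots\mathsf E_1$. For centered $g$, let $g_0=g$ and $g_k=\mathsf E_kg_{k-1}$. The quantity $\|g_k-\mathsf E_ig_k\|$ vanishes at $k=i$. At a later step $k$, it cannot increase unless $k$ is a neighbor of $i$, since otherwise $\mathsf E_k$ and $\mathsf E_i$ commute. For a neighbor, it increases by at most $\|g_k-g_{k-1}\|$. Hence

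$$(1-\alpha)\|\mathsf Pg\|^2\le|N|^2\sum_k\|g_k-g_{k-1}\|^2=|N|^2(\|g\|^2-\|\mathsf Pg\|^2).$$

Thus $\|\mathsf Pg\|\le\lambda\|g\|$ for centered $g$, where $\lambda\in(0,1)$ depends only on $\alpha$ and $|N|$. The remaining steps use only this bound, which also holds for independent draws.

*Step 2: there are many visits.* Let $\Pi$ be the projection on constants. As in Rozenman and Vadhan (2005), write $\mathsf P=(1-\lambda)\Pi+\lambda\mathsf P'$ with $\|\mathsf P'\|\le1$. Let $\mathcal A$ be the given set, and let $\mathsf M$ be multiplication by $\exp(-1_{\mathcal A})$. With $c_1=(1-\lambda)(1-e^{-2})$,

$$\|\mathsf{MPM}\|\le(1-\lambda)\|\mathsf M1\|^2+\lambda=1-c_1p.$$

Therefore

$$Ee^{-2\nu}=\langle\mathsf M1,(\mathsf{MPM})^{L-1}\mathsf M1\rangle\le e^{-c_1Lp}.$$

Markov's inequality gives the first bound with $c=c_1/4$.

*Step 3: there may be none.* Put $g^{(0)}=1$ and $g^{(l)}=1_{\mathcal A^c}\mathsf Pg^{(l-1)}$. Let $m_l=Eg^{(l)}$, so that $m_L=P(\nu=0)$. Set $a=2/(1-\lambda)$ and $p_0=1/\{a(a+1)\}$.

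We show inductively that $\|g^{(l)}-m_l\|\le a\sqrt p\,m_l$. If this holds at $l$, then $\mathsf Pg^{(l)}=m_l+\xi$ with $E\xi=0$ and $\|\xi\|\le\lambda a\sqrt p\,m_l$. Consequently

$$m_{l+1}\ge\{1-(1+a)p\}m_l,$$

and

$$\|g^{(l+1)}-m_{l+1}\|\le\|g^{(l+1)}-m_l\|\le(\lambda a+1)\sqrt p\,m_l=(a-1)\sqrt p\,m_l.$$

For $p\le p_0$ the last quantity is at most $a\sqrt p\,m_{l+1}$. The induction is complete, and $m_L\ge\{1-(1+a)p\}^L\ge e^{-CLp}$. $\square$

**Proof of Lemma 5.** Condition on $X$ and write $r=r_n$. By (2.2), Lemma 1(b) and (3.1), both $r$ and $n|\psi-\theta|$ are $O(\sqrt{\log\log n})$. In particular, $\pi_n\ge(\log n)^{-C}$ for large $n$. At a cost of $n^{-3}$ in probability, we may take the chain to be stationary.

Put $Z_l=n^{-1}I^{-1/2}\{T(X^{(l)})-T(\tilde x)\}$ and $u=nI^{1/2}(\varphi-\psi)$. The bracket in (2.1) equals $\psi^TT(\tilde x)+g(u)$, where

$$g(u)=-\log\frac1L\sum_{l=1}^Le^{u^TZ_l}.$$

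Choose orthonormal coordinates in which $\zeta_n=-re_1$. By Lemma 1(a), each $Z_l$ can be coupled to within $Cn^{-1/10}$ of an $\mathcal N(-re_1,\mathrm{Id})$ vector, except with probability $2n^{-1/6}=o(\pi_n)$.

*Step 1: an upper bound for every model.* Let $A_r=\operatorname{diag}(1+r,1,\dots,1)$, and consider the $2K$ ellipsoids

$$\mathcal B_{k,\pm}=\{z:|A_rz\mp2\sqrt K\,e_k|\le1\}.$$

The concentric ellipsoids of half the size have volume $c/(1+r)$. On them $|z|$ and $r|z_1|$ are bounded, so the Gaussian density is at least $ce^{-r^2/2}$. Since $\pi_n\asymp e^{-r^2/2}/(1+r)$, the coupling gives $P(Z_l\in\mathcal B_{k,\pm})\ge c\pi_n$. By Lemma 4, except with probability $2Ke^{-cL\pi_n}$, every ellipsoid contains a fraction at least $c\pi_n$ of the $Z_l$.

Given $u$, put $u'=A_r^{-1}u$, and choose $k$ and a sign with $\pm u_k'\ge|u'|/\sqrt K$. On that ellipsoid, $u^Tz\ge|u'|\ge|u|/(1+r)$. Hence, for all $u$ simultaneously,

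$$g(u)\le C\log\log n-\frac{|u|}{1+r}.\tag{5.6}$$

*Step 2: a lower bound for the true model.* Let $u_0=nI^{1/2}(\theta-\psi)$. Jensen's inequality and (5.3) give

$$Ee^{-8g(u_0)}\le Ee^{8u_0^TZ_1}\le e^{8|u_0|r+C|u_0|^2}\le(\log n)^C.$$

So $g(u_0)>-\frac12\log n$, except with probability at most $n^{-4}(\log n)^C$.

Suppose both this inequality and (5.6) hold, and subtract $\psi^TT(\tilde x)$ from every criterion. The true model scores at least $-(k_\omega+\frac12)\log n$. Any other model with $\theta\in\bar\Theta_m$ scores at most $C\log\log n-(k_\omega+1)\log n$. On each remaining model $|u|\ge cn$, so its score is at most $-\sqrt n$. This proves (3.2).

*Step 3: an infinite criterion.* The coupling gives

$$P(e_1^TZ_l\ge0)\le\bar\Phi(r-Cn^{-1/10})+2n^{-1/6}\le2\pi_n.$$

If $2\pi_n\le p_0$, Lemma 4 shows that all the $e_1^TZ_l$ are negative with probability at least $e^{-CL\pi_n}$. On that event $g(te_1)\to\infty$ as $t\to\infty$, so $Q_M=\infty$. This proves (3.3). $\square$

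**Proof of Lemma 6.** If $a_n$ is bounded, then $\mathcal S(a)=\infty$. In that case we may replace $a_n$ by a larger sequence that tends to infinity so slowly that the series still diverges. So assume $a_n\to\infty$.

Let $U(t)=e^{-t}W(e^{2t})$, a stationary Ornstein–Uhlenbeck process. Put $\tilde b=I^{-1/2}b$ and $F(u)=|\tilde b+\Gamma^{1/2}u|$. Gaussian tail bounds show that, almost surely, $U(t)-U(\log n)=O(n^{-1/5})$ uniformly for $|t-\log n|\le2n^{-1/2}$. The derivative of $\log\bar\Phi(r)$ is $O(1+r)$, so (3.1) gives

$$\pi_n/\bar\Phi\big(F(U(t))\big)\to1\quad\text{uniformly for }|t-\log n|\le2n^{-1/2}.\tag{5.7}$$

This proves the last assertion of the lemma.

If two events for $U$ are separated in time by a gap $t$, the Markov property and the spectral gap of $U$ give

$$|P(\mathcal A\cap\mathcal A')-P(\mathcal A)P(\mathcal A')|\le e^{-t}\sqrt{P(\mathcal A)P(\mathcal A')}.\tag{5.8}$$

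*Step 1: the maximum over a unit interval.* Let $\Psi^*(\rho)=P(\max_{0\le t\le1}F(U(t))\ge\rho)$. We claim that, for each fixed real $d$,

$$\Psi^*(\rho+d/\rho)\asymp\rho^2\Psi(\rho)\qquad(\rho\to\infty).\tag{5.9}$$

Given $U(0)=u$, we have $U(t)=e^{-t}u+\sqrt{1-e^{-2t}}\,\xi$ with $\xi$ standard normal. Suppose $F(u)\ge\rho$, and let $e$ be the unit vector along $\tilde b+\Gamma^{1/2}u$. Its component in the kernel of $\Gamma$ has length at most $|\tilde b|/\rho$, so $|\Gamma^{1/2}e|\ge c$. For $\rho^{-2}\le t\le2\rho^{-2}$, the normal variable $e^T(\tilde b+\Gamma^{1/2}U(t))$ has mean at least $\rho-C/\rho$ and standard deviation at least $c/\rho$. Thus, for $d\geq0$,

$$P\big(F(U(t))\ge\rho+d/\rho\mid U(0)=u\big)\ge c_d>0.\tag{5.10}$$

By stationarity, this gives $\Psi(\rho+d/\rho)\asymp\Psi(\rho)$ for $d\ge0$, and hence for every real $d$.

The expected time spent in $\{F\ge\rho\}$ during $[0,2]$ is $2\Psi(\rho)$. Applying (5.10) at the first entrance gives $2\Psi(\rho)\ge c\rho^{-2}\Psi^*(\rho)$.

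Conversely, if $F(u)=\rho$ and $t\le1$, then $F(U(t))\le\rho-ct\rho+C\sqrt t\,|\xi|$. So $F(U(t))\ge\rho$ has conditional probability at most $Ce^{-c\rho^2t}$. Split the expected occupation time of $[0,1]$ according to whether $F(U(0))\ge\rho$. Use (5.8) when it is, and the strong Markov property at the first entrance when it is not. This gives

$$\Psi(\rho)\le\Psi(\rho)\{\Psi(\rho)+1-e^{-1}\}+C\rho^{-2}\Psi^*(\rho).$$

For large $\rho$, the first term on the right is at most $0.7\,\Psi(\rho)$. This proves (5.9).

*Step 2: the test.* Let $n(k)$ be the least odd integer at least $e^k$, and write $\rho(k)=\rho_{n(k)}$. By (5.9) and monotonicity, for any fixed $d$,

$$\mathcal S(a)<\infty\iff\sum_k\Psi^*\big(\rho(k)+d/\rho(k)\big)<\infty.$$

Recall also that $\bar\Phi(\rho+d/\rho)/\bar\Phi(\rho)\to e^{-d}$. Now fix $d>0$.

If the series converges, then almost surely $F(U(t))<\rho(k)-d/\rho(k)$ on $[k,k+1]$ for all large $k$. By (5.7) and the monotonicity of $a_n$, we get $\liminf a_n\pi_n\ge e^d$.

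If it diverges, consider the events that $F(U(t))\ge\rho(k)+d/\rho(k)$ for some $t\in[k-2,k-1]$. By (5.8), the partial sums of their indicators have variance at most a constant times their mean. Chebyshev's inequality shows that infinitely many occur, almost surely. For each such $t$, take an odd integer $n$ nearest to $e^t$. Then $n\le n(k)$, and (5.7) gives $\liminf a_n\pi_n\le e^{-d}$.

Let $d\to\infty$ through the integers in both cases. $\square$

**Proof of Theorem 1.**

*Step 1: sufficiency in (a) and (b).* Suppose $\mathcal S(a)<\infty$. Then $a_n\pi_n\to\infty$ a.s. by Lemma 6. If $L_n\ge ca_n$, (3.2) gives $q_n\to0$. If $L_n\ge ca_n\log n$, it gives $q_n\le2n^{-2}$ eventually. The Borel–Cantelli lemma, applied conditionally on $X$, leaves only finitely many failures.

*Step 2: necessity in (a) and (b).* Suppose $\mathcal S(a)=\infty$. Almost surely $a_n\pi_n\to0$ along a subsequence, and then $\pi_n\to0$ along it too. Since $\omega\ne M$, the event $Q_M=\infty$ is a failure. If $L_n=O(a_n)$, (3.3) gives $q_n\to1$ along the subsequence.

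Now let $L_n=O(a_n\log n)$. For $n$ in the subsequence and odd $n'\in[n-\sqrt n,n]$, we have $a_{n'}\le a_n$ and, eventually, $\pi_{n'}\le2\pi_n$. So $L_{n'}\pi_{n'}=o(\log n)$ uniformly, and (3.3) gives

$$P(Q_M=\infty\text{ at }n'\mid X)\ge n^{-1/4}$$

for large $n$. There are at least $\sqrt n/2$ such $n'$. The sum of these conditional probabilities over all image sizes is therefore infinite. For independent runs, the second Borel–Cantelli lemma completes the proof of (a).

*Step 3: part (c).* By (3.1), $\pi_n$ converges in law to $\bar\Phi(|\zeta|)$, which is positive. If $L_n\to\infty$, (3.2) gives $q_n\to0$ in probability, and hence $Eq_n\to0$. Since $\Gamma\ne0$, we also have $\liminf P(\pi_n<p_0/2)>0$. So (3.3) keeps $Eq_n$ away from zero along any subsequence on which $L_n$ is bounded. $\square$

**Proof of Theorem 2.** Put $\mu=\kappa-1>0$. We first show that

$$\log\Psi(\rho)=-\frac{(\rho-\gamma)^2}{2\mu}+O(\log\rho).\tag{5.11}$$

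Projecting $\zeta$ on a suitable unit vector in the top eigenspace of $\Gamma$ gives $\Psi(\rho)\ge\bar\Phi((\rho-\gamma)/\sqrt\mu)$.

For the other direction, split $\zeta$ into its component $\zeta'$ in that eigenspace and the independent remainder $\zeta''$. We have $|\zeta'|\le\gamma+\sqrt\mu\,|\xi|$ with $\xi$ standard normal. So, for $\rho\ge1$ and every real $z\le\rho^2$,

$$P(|\zeta'|^2\ge z)\le C\rho^K\exp\{-(z-2\gamma\rho)/(2\mu)\}.$$

Take $z=\rho^2-|\zeta''|^2$ and integrate. The covariance eigenvalues of $\zeta''$ are smaller than $\mu$, so $E\exp\{|\zeta''|^2/(2\mu)\}<\infty$. This proves (5.11).

For real $\varepsilon\ne0$, take $a_n=L_n^*(\varepsilon)/\log n$, which is eventually increasing. Since $\rho_n^2/2=\log a_n+O(\log\log a_n)$,

$$\rho_n=\sqrt{2\mu\log\log n}+\gamma+\varepsilon+o(1).$$

By (5.11), the $n$th term of (2.3) is

$$\frac1{n\log n}\exp\Big\{-(\varepsilon+o(1))\sqrt{(2/\mu)\log\log n}\Big\}.$$

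The series converges for $\varepsilon>0$ and diverges for $\varepsilon<0$. Theorem 1(a) gives the two assertions about $(*2)$. For the MPLE, Lemma 2 shows that $\kappa$ is the largest eigenvalue of $I^{1/2}VI^{1/2}$, which is (2.4). $\square$

## References

Anshu, A., Arad, I. and Vidick, T. (2016). Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B* **93**, 205142.

Berkes, I. and Philipp, W. (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* **7**, 29–54.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* **24**, 179–195.

Cappé, O., Douc, R., Moulines, E. and Robert, C. (2002). On the convergence of the Monte Carlo maximum likelihood method for latent variable models. *Scand. J. Statist.* **29**, 615–635.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099–1135.

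Erdős, P. (1942). On the law of the iterated logarithm. *Ann. of Math.* **43**, 419–436.

Georgii, H.-O. (1988). *Gibbs Measures and Phase Transitions.* de Gruyter, Berlin.

Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *J. Roy. Statist. Soc. B* **54**, 657–699.

Guyon, X. (1982). Parameter estimation for a stationary process on a $d$-dimensional lattice. *Biometrika* **69**, 95–105.

Guyon, X. and Künsch, H. R. (1992). Asymptotic comparison of estimators in the Ising model. In *Stochastic Models, Statistical Methods, and Algorithms in Image Analysis.* Springer, New York.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* **46**, 1251–1271.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* **185**, 705–746.

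Hummel, R. M., Hunter, D. R. and Handcock, M. S. (2012). Improving simulation-based algorithms for fitting ERGMs. *J. Comput. Graph. Statist.* **21**, 920–939.

Janžura, M. (1997). Asymptotic results in parameter estimation for Gibbs random fields. *Kybernetika* **33**, 133–159.

Külske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.* **239**, 29–51.

Miasojedow, B., Niemiro, W., Palczewski, J. and Rejchel, W. (2016). Asymptotics of Monte Carlo maximum likelihood estimators. *Probab. Math. Statist.* **36**, 295–310.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability.* Cambridge University Press.

Rozenman, E. and Vadhan, S. (2005). Derandomized squaring of graphs. In *Proceedings of RANDOM 2005*, 436–447. Springer, Berlin.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6**, 461–464.

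Seymour, L. and Ji, C. (1996). Approximate Bayes model selection procedures for Gibbs–Markov random fields. *J. Statist. Plann. Inference* **51**, 75–97. (Labels cited here follow the manuscript version.)

Simon, B. (1979). A remark on Dobrushin's uniqueness theorem. *Comm. Math. Phys.* **68**, 183–185.

Sung, Y. J. and Geyer, C. J. (2007). Monte Carlo likelihood inference for missing data models. *Ann. Statist.* **35**, 990–1011.
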